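# Round Robins Are the Only Turn Orders with $O(1/T)$ Time-Average Convergence in Multiagent Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine every order of turns for which gradient descent with a small fixed learning rate has $O(1/T)$ time-average convergence in all network zero-sum games, both unconstrained and on polytopes. With two agents, these are the eventually periodic orders. With three or more agents, they are the orders that are eventually a round robin, in which each agent may take a fixed number of consecutive steps. Every other periodic order, including the symmetric Verlet order, conserves an energy in unconstrained games. Yet each one fails to converge at all in a fixed $2\times2\times4$ game, at every sufficiently small learning rate.

## 1 Introduction

We consider $N\ge 2$ agents who repeatedly play the network zero-sum game
$$\max_{x_i\in\mathcal X_i}\Big\langle x_i,\sum_{j\ne i}A^{(ij)}x_j-b_i\Big\rangle\quad\forall\, i=1,\dots,N,\qquad A^{(ji)}=-[A^{(ij)}]^\intercal .$$
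At each tick, one agent takes a projected gradient step against the current strategies of the others. We ask which orders of turns bring the time-average of the strategies to the set of Nash equilibria at rate $O(1/T)$.

Earlier work concentrates on two agents who strictly alternate. Without constraints, alternation conserves an energy and has bounded regret [2]. Bailey [1] derived $O(1/T)$ time-average convergence from this energy. He extended it to networks by duplicating the agents and alternating between originals and copies, and he left games with probability vectors open.

For two alternating agents on simplices, Nan et al. proved the $O(1/T)$ rate, first with an interior equilibrium [9] and then in every matrix game [10], for a game-dependent learning rate. Related guarantees hold for alternating mirror descent [11, 14]. Fast rates under cyclic or delayed updates are known for methods that add extrapolation or optimism [3, 13]. Xue and Bailey [15] name constraints and asynchronous play as open directions in their theory of network games.

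### 1.1 Our Motivations

Strict alternation is one order among many. Generative adversarial networks are often trained with several steps of one agent per step of the other [5], and with three agents there is no canonical way to alternate.

Section 5 of [1] takes up this choice. It sets the round robin aside, because regret grows linearly when utility is collected after every update. It attributes the success of alternation to symplectic integration rather than to fair turn-taking.

For convergence to equilibrium, the picture turns out to be different. Every unconstrained one-agent step is symplectic, whatever the order. Once strategies are constrained, fair turn-taking is precisely what is needed.

### 1.2 Our Contributions

Call an order *fast* if it has $O(1/T)$ time-average convergence in every unconstrained or polytopal network zero-sum game, for all sufficiently small learning rates (Definition 2.1). A *round robin* repeats a word $\pi_1^{k_1}\cdots\pi_N^{k_N}$, where $\pi$ is a permutation of the agents and $k_1,\dots,k_N\ge1$.

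**Theorem 1.1.** *For $N=2$, an order is fast if and only if it is eventually periodic. For $N\ge3$, an order is fast if and only if it is eventually a round robin.*

The proof has three parts.

1. **Unconstrained games (Section 3).** All periodic orders work, and only eventually periodic orders do. The necessity is a short reduction to a theorem of Remling [12].
2. **Convergence on polytopes (Theorem 4.1).** Round robins, and all periodic two-agent orders, have Nash gap $O(1/(\eta T))$ at learning rate $\eta$. This carries the rate of [10] to any number of agents, to polytopes and to irregular orders, without duplicated agents. Unlike the constant in [10], ours depends on the game.
3. **Failure of all other periodic orders (Theorem 5.1).** This is our main contribution. For each such order, we give one finite game and one initial profile for which the Nash gap of the time-average stays above $c\eta^{5/2}$, for every small $\eta$.

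Part 3 applies, for instance, to $1,2,3,3,2,1,\dots$, the symmetric splitting that generalizes Verlet integration [6]. The failure is invisible with two agents and invisible without constraints.

## 2 Preliminaries

Let $A$ be the skew-symmetric matrix with blocks $A^{(ij)}$ and zero diagonal blocks. Let $g(x)=Ax-b$, so that $g_i(x)$ is agent $i$'s gradient, and let $\mathcal X=\prod_i\mathcal X_i$. We consider two kinds of games.

* In an *unconstrained* game, $\mathcal X_i=\mathbb R^{S_i}$ and a Nash equilibrium is assumed to exist. As in [1], the error of $x$ is $\|g(x)\|$.
* In a *polytopal* game, each $\mathcal X_i$ is a nonempty bounded polyhedron. The error of $x$ is $\mathrm{Gap}(x)=\max_{u\in\mathcal X}\langle u-x,g(x)\rangle$. The game is *finite* if each $\mathcal X_i$ is a probability simplex.

Both errors are Lipschitz and vanish exactly at Nash equilibria.

### 2.1 Gradient Descent with an Arbitrary Turn Order

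An *order* is a sequence $\sigma_0,\sigma_1,\dots\in\{1,\dots,N\}$ in which every agent appears infinitely often. Tick $t$ is a *turn* of agent $\sigma_t$. A *burst* is a maximal block of consecutive ticks belonging to one agent. With $\Pi$ denoting Euclidean projection, the agents update by
$$x_i^{t+1}=\begin{cases}\Pi_{\mathcal X_i}\big(x_i^t+\eta\, g_i(x^t)\big)&\text{if } i=\sigma_t,\\ x_i^t&\text{otherwise.}\end{cases}\tag{TurnGD}$$
The time-average is $\bar x^T=\frac1T\sum_{t<T}x^t$.

**Definition 2.1.** An order is *fast* if, for every game of either kind, there is $\eta_0>0$ such that the error of $\bar x^T$ is $O(1/T)$ for each $\eta\in(0,\eta_0)$ and each $x^0\in\mathcal X$.

Finitely many initial ticks change $\bar x^T$ by $O(1/T)$. Upper bounds for periodic orders therefore extend to eventually periodic ones.

### 2.2 Balanced Orders

For a periodic order, let $P$ be the period and $m_i$ the number of turns of agent $i$ in one period. Let $E_i$ be the projection onto agent $i$'s coordinates, and let $D=\sum_i m_iE_i$.

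**Definition 2.2.** A periodic order is *balanced* if for every tick $t$ there is $e_t\ge0$ such that, between $t$ and the next turn of agent $\sigma_t$, each other agent $j$ moves exactly $e_tm_j$ times.

In a balanced order, the $e_t$ sum to $1$ over the turns of any one agent in a period. Also, $e_t>0$ exactly when $t$ ends a burst.

**Lemma 2.3.** *For $N=2$, every periodic order is balanced. For $N\ge3$, a periodic order is balanced if and only if it is a round robin, up to a shift.*

*Proof.* The first claim is immediate, as is the balance of round robins.

Let $N\ge3$ and let the order be balanced. Between two successive bursts of agent $i$, every other agent $j$ has a burst. It has only one, since between two bursts of $j$ there would be a burst of $i$. Hence the bursts follow a fixed cyclic order.

Let $r_n$ be the length of the $n$th burst divided by its owner's $m_j$. Balance gives $r_{n+1}=\dots=r_{n+N-1}$ for all $n$. Since $N-1\ge2$, the sequence $r_n$ is constant. ∎

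From now on, $C$ and $c$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$ estimates involving $\eta$, they depend only on the game and the order unless stated otherwise.

## 3 Turn Orders in Unconstrained Games

### 3.1 Conservation of Energy

Fix a periodic order. Let $B$ be a skew-symmetric operator with zero diagonal blocks on a product $V=V_1\times\dots\times V_N$ of Euclidean spaces, and let $L_t=I+\eta E_{\sigma_t}B$. Since $E_iBE_i=0$, every step is symplectic in the sense that $L_t^\intercal BL_t=B$.

The next lemma extends the energy of [1, 2] to all periodic orders. It is a discrete instance of Krein's classical stability principle for periodic Hamiltonian systems.

**Lemma 3.1.** *For small $\eta$, there are quadratic forms $Q_t$ such that $Q_{t+1}(L_ty)=Q_t(y)$ for all $y$. Their matrices are $D^{-1}+O(\eta)$, uniformly in $t$.*

*Proof.* We have $L_{t-1}\cdots L_0=I+\eta K_tB$, where $K_0=0$ and
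$$K_{t+1}=K_t+EU,\qquad E=E_{\sigma_t},\qquad U=I+\eta BK_t.$$
We claim that $\eta K_t^\intercal BK_t=K_t-K_t^\intercal$. By induction and $EBE=0$,
$$\eta K_{t+1}^\intercal BK_{t+1}=K_t-K_t^\intercal-(U^\intercal-I)EU+U^\intercal E(U-I)=K_{t+1}-K_{t+1}^\intercal .$$

The matrix $K=K_P=D+O(\eta)$ is invertible, so the claim gives $\eta B=K^{-\intercal}-K^{-1}$. The map over one period is therefore $M=KK^{-\intercal}$, and $M^\intercal K^{-\intercal}M=K^{-\intercal}$. Thus $M$ preserves $Q_0(y)=\langle y,K^{-1}y\rangle$. The forms $Q_t=Q_0\circ(L_{t-1}\cdots L_0)^{-1}$ are $P$-periodic in $t$ and have the required properties. ∎

### 3.2 $O(1/T)$ Time-Average Convergence

We allow summable perturbations, which will be needed in Section 4.

**Lemma 3.2.** *Suppose $y^{t+1}=L_ty^t+f^t$ and $\sup_t\|y^t\|+\sum_t\|f^t\|\le C_0$. Let $Y_r=\sum_{k<n}y^{kP+r}$ for $0\le r<P$. For small $\eta$, uniformly in $n$,*
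$$\|BY_r\|=O(C_0/\eta),\qquad \|Y_r-Y_{r'}\|=O(C_0).$$

*Proof.* The product of $P$ consecutive maps starting at tick $r$ is $I+\eta K^{(r)}B$ with $K^{(r)}=D+O(\eta)$. Summing over periods gives
$$\eta K^{(r)}BY_r=y^{nP+r}-y^r+O(C_0),$$
which proves the first bound. The second follows from $Y_{r+1}-Y_r=\eta E_{\sigma_r}BY_r+O(C_0)$. ∎

**Corollary 3.3.** *Every periodic order has $O(1/T)$ time-average convergence in every unconstrained game, for small $\eta$.*

*Proof.* Take $B=A$ and $y^t=x^t-x^*$ for an equilibrium $x^*$. The orbit is bounded by Lemma 3.1. Apply Lemma 3.2 with $f^t=0$. ∎

### 3.3 Periodicity Is Necessary

We use two results about half-line Jacobi matrices with zero diagonal and off-diagonal entries $a_n$ bounded above and away from $0$. Their eigenvalue equation is
$$a_n\chi_{n+1}+a_{n-1}\chi_{n-1}=\eta\chi_n.\tag{1}$$
A nonzero solution $\chi$ is *subordinate* if $\sum_{n\le L}\chi_n^2=o(\sum_{n\le L}\tilde\chi_n^2)$ for a linearly independent solution $\tilde\chi$.

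* **Khan and Pearson [7].** The set of real $\eta$ with no subordinate solution is an essential support of the absolutely continuous spectrum.
* **Remling [12, Theorem 1.1, Jacobi form]**, extending Kotani [8]. If $(a_n)$ takes finitely many values and the absolutely continuous spectrum is nonempty, then $(a_n)$ is eventually periodic.

**Proposition 3.4.** *Every fast order is eventually periodic.*

*Proof.* Fix two agents and delete all other letters from $\sigma$. Write the resulting word as $i^{\ell_1}j^{\ell_2}i^{\ell_3}\cdots$. Consider scalar unconstrained strategies with $A^{(ij)}=1$, $b=0$ and no other interactions.

For $\eta\in(0,\eta_0)$, the partial sums of $(x_i^t,x_j^t)$ are bounded, so every orbit is bounded. The maps $(x_i^0,x_j^0)\mapsto(x_i^t,x_j^t)$ have determinant $1$. Hence they and their inverses are bounded uniformly in $t$. A burst acts as a shear of size $\eta\ell_n$, so $(\ell_n)$ is bounded.

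List $x_i^0$, then $x_j^0$, then the new strategy after each burst. Multiply the entries by the signs $-,+,+,-,-,+,+,\dots$ and call the result $\psi_0,\psi_1,\dots$. Then
$$\psi_{n+1}+\psi_{n-1}=\eta\ell_n\psi_n .$$
So $\chi_n=\sqrt{\ell_n}\,\psi_n$ solves (1) with $a_n=(\ell_n\ell_{n+1})^{-1/2}$, and every solution arises in this way. For each nonzero solution, $\chi_n^2+\chi_{n+1}^2$ is bounded above and away from $0$. Thus no solution is subordinate for any $\eta\in(0,\eta_0)$.

By the two cited results, $\ell_n\ell_{n+1}$ is eventually periodic, with a period $q$ that we may take even. For large $n$, the ratios $r_n=\ell_{n+q}/\ell_n$ satisfy $r_nr_{n+1}=1$, and so $\ell_{n+kq}=r_n^k\ell_n$. Since the $\ell_n$ are bounded positive integers, $r_n=1$. Hence the word of each pair of agents is eventually periodic.

A tail of $\sigma$ is determined by the corresponding tails of the pair words, because its first letter is the only agent who comes first in all of its pairs. There are finitely many tuples of such tails. Hence two tails of $\sigma$ coincide. ∎

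## 4 $O(1/T)$ Time-Average Convergence on Polytopes

**Theorem 4.1.** *Fix a balanced order and a polytopal game. There are $C,\eta_0>0$ such that $\mathrm{Gap}(\bar x^T)\le C/(\eta T)$ for all $\eta\in(0,\eta_0)$, all $x^0\in\mathcal X$ and all $T\ge1$.*

As in [10], we measure from a strictly complementary equilibrium, and the quantity $F_t$ below is an analogue of their storage term. The new ingredients are the energy of Lemma 3.1 on the equilibrium face, the use of balance, and a bound on the total variation of $F_t$.

### 4.1 Coordinates at the Equilibrium Face

Write each $\mathcal X_i$ using inequalities $\langle G_a,x_i\rangle\le\beta_a$. The optimality conditions for an equilibrium form a solvable linear complementarity problem with a skew-symmetric matrix. Such a problem has a strictly complementary solution [4]. Thus there is an equilibrium $x^*$ at which each $g_i^*=g_i(x^*)$ is a combination of all the rows $G_a$ active at $x_i^*$, with strictly positive coefficients.

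Let $V_i$ be the subspace orthogonal to these rows. Let $\mathcal C_i$ be the cone of vectors in $V_i^\perp$ that have nonpositive inner product with each of them. Then
$$g_i^*\perp V_i,\qquad\langle g_i^*,\zeta\rangle\le-c\|\zeta\|\quad\text{for all }\zeta\in\mathcal C_i.\tag{2}$$
Write $x^t-x^*=y^t+\zeta^t$ with $y_i^t\in V_i$ and $\zeta_i^t\in\mathcal C_i$, and let $g^t=g(x^t)$. In any expression indexed by a tick $t$, the letter $i$ means $\sigma_t$.

The projection step has the form
$$x_i^{t+1}-x_i^t=\eta g_i^t-\xi^t-\nu^t.\tag{3}$$
Here $\xi^t$ and $\nu^t$ are nonnegative combinations of rows active at $x_i^{t+1}$. The rows in $\xi^t$ are also active at $x_i^*$, and those in $\nu^t$ are not. Hence
$$\xi^t\perp V_i,\qquad\langle\xi^t,\zeta_i^{t+1}\rangle=0,\qquad\langle\xi^t,\zeta\rangle\le0\quad\text{for all }\zeta\in\mathcal C_i.\tag{4}$$

Let $\mu_t$ be the sum of the coefficients in $\nu^t$. We have $\|\xi^t+\nu^t\|\le\eta\|g_i^t\|$, and by Carathéodory's theorem the rows used can be taken linearly independent. Therefore
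$$\mu_t\le C\eta,\qquad\|\nu^t\|\le C\mu_t,\qquad\langle\nu^t,x_i^{t+1}-x_i^*\rangle\ge c\mu_t.\tag{5}$$

Let $V=\prod_iV_i$ and $B=\Pi_VA|_V$. Projecting (3) onto $V$ gives
$$y^{t+1}=L_ty^t+f^t,\qquad f^t=\Pi_{V_i}\big(\eta(A\zeta^t)_i-\nu^t\big).\tag{6}$$

### 4.2 The Boundary Has a Finite Total Effect

**Lemma 4.2.** *For small $\eta$, the sum $\Gamma_T=\sum_{t<T}(\eta\|\zeta^t\|+\mu_t)$ is at most $C$ for all $T$.*

*Proof.* We may assume that $P$ divides $T$. Sums run over $t<T$, and $\approx$ denotes equality up to $O(1+\eta\Gamma_T)$. Each of $y^t,\zeta^t,g^t$ is bounded and changes by $O(\eta)$ per tick.

*Step 1: the energy.* By Lemma 3.1, (5) and (6),
$$Q_{t+1}(y^{t+1})-Q_t(y^t)=\tfrac2{m_i}\langle y_i^t,f^t\rangle+O(\eta\|f^t\|).$$
The energy is bounded and $\sum_t\|f^t\|\le C\Gamma_T$. Summing gives
$$\sum_t\frac\eta{m_i}\langle y_i^t,(A\zeta^t)_i\rangle\approx\sum_t\frac1{m_i}\langle y_i^t,\nu^t\rangle.\tag{7}$$

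*Step 2: balance.* We regroup the left side of (7) according to the agent who owns $\zeta$. Let $t$ be a turn of agent $i$, and let $t'$ be its next turn. In between, $\zeta_i$ equals $\zeta_i^{t+1}$, and each $j\ne i$ moves $e_tm_j$ times. By skew-symmetry, the terms containing this value of $\zeta_i$ add up to
$$-\eta e_t\langle\zeta_i^{t+1},(Ay^t)_i\rangle+O(\eta^2\|\zeta^{t+1}\|).$$

Substitute $Ay^t=g^t-g^*-A\zeta^t$. Each agent's weights $e_t$ sum to $1$ over a period. So over a period starting at tick $s$, the terms $\eta e_t\langle\zeta_i^{t+1},(A\zeta^t)_i\rangle$ sum to
$$\eta\langle\zeta^s,A\zeta^s\rangle+O\big(\eta^2\max_{s\le t\le s+P}\|\zeta^t\|\big),$$
and the first term is zero. With $F_t=\eta\langle\zeta_i^{t+1},g_i^t\rangle$, equation (7) becomes
$$-\eta\sum_te_t\langle\zeta_i^{t+1},g_i^*\rangle+\sum_te_tF_t+\sum_t\frac1{m_i}\langle y_i^t,\nu^t\rangle\approx0.\tag{8}$$

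*Step 3: the total variation of $F_t$.* Let $d^t=\zeta_i^{t+1}-\zeta_i^t$. By (3)–(5),
$$\eta\langle d^t,g_i^t\rangle=\|d^t\|^2-\langle\xi^t,\zeta_i^t\rangle+\langle\nu^t,d^t\rangle\ge-C\eta\mu_t.$$
For successive turns $t,t'$ of agent $i$, it follows that
$$F_{t'}-F_t=\eta\langle d^{t'},g_i^{t'}\rangle+\eta\langle\zeta_i^{t+1},g_i^{t'}-g_i^t\rangle\ge-C\eta\big(\mu_{t'}+\eta\|\zeta^{t+1}\|\big).$$
Since $F_t$ is bounded, this one-sided estimate gives $\sum_t|F_{t'}-F_t|\approx0$.

The numbers $e_t-1/m_i$ have bounded partial sums along the turns of each agent. Summation by parts therefore gives $\sum_te_tF_t\approx\sum_tF_t/m_i$. By (3) and (4),
$$F_t=\langle\zeta_i^{t+1},d^t+\nu^t\rangle\ge\tfrac12\|\zeta_i^{t+1}\|^2-\tfrac12\|\zeta_i^t\|^2+\langle\zeta_i^{t+1},\nu^t\rangle.$$
Insert this in (8). The squared norms telescope, and $\langle y_i^t+\zeta_i^{t+1},\nu^t\rangle\ge(c-C\eta)\mu_t$ by (5). Together with (2), this yields
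$$\eta\sum_te_t\|\zeta_i^{t+1}\|+\sum_t\mu_t\le C(1+\eta\Gamma_T).\tag{9}$$

*Step 4: inside a burst.* Inequality (9) controls $\zeta_i$ only at the ends of bursts. Consider a burst of length $k$, and let $\zeta_{(0)},\dots,\zeta_{(k)}$ be the successive values of $\zeta_i$. The gradient $g_i$ is constant during the burst. By (3) and (4),
$$\zeta_{(r+1)}=\Pi_{\mathcal C_i}\big(\zeta_{(r)}+\eta g_i-\nu_{(r)}\big).$$
Let $d=\Pi_{\mathcal C_i}(\eta g_i)$. Since $\mathcal C_i$ is a convex cone, $\Pi_{\mathcal C_i}(rd+\eta g_i)=(r+1)d$. Projections are nonexpansive, so $\|\zeta_{(r)}-rd\|\le\|\zeta_{(0)}\|+\sum_s\|\nu_{(s)}\|$ for $r\le k$. Consequently,
$$\|\zeta_{(r)}\|\le\|\zeta_{(k)}\|+2\|\zeta_{(0)}\|+2\sum_s\|\nu_{(s)}\|.$$
Except in an agent's first burst, both $\zeta_{(0)}$ and $\zeta_{(k)}$ are end-of-burst values. Hence (9) gives $\Gamma_T\le C(1+\eta\Gamma_T)$, and the lemma follows once $C\eta\le1/2$. ∎

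*Proof of Theorem 4.1.* Again we may assume that $P$ divides $T$. By Lemma 4.2, $\sum_t\|f^t\|\le C$ and $\sum_t\|\zeta^t\|\le C/\eta$. Lemma 3.2 then shows that the average of $x^t$ over the turns of any one agent is $\bar x^T+O(1/(\eta T))$.

For $u_i\in\mathcal X_i$, summing (3) and using (4) gives
$$\eta\sum_{t<T:\,\sigma_t=i}\langle u_i-x_i^*,g_i^t\rangle\le\langle u_i-x_i^*,x_i^T-x_i^0\rangle+C\sum_t\mu_t\le C.$$
Since $g$ is affine, $\langle u-x^*,g(\bar x^T)\rangle\le C/(\eta T)$ for all $u\in\mathcal X$. By skew-symmetry and (2),
$$\langle x^*-\bar x^T,g(\bar x^T)\rangle=\langle x^*-\bar x^T,g^*\rangle=-\frac1T\sum_{t<T}\langle\zeta^t,g^*\rangle\le\frac C{\eta T}.$$
Adding the two bounds completes the proof. ∎

## 5 The Balance Condition Is Tight

**Theorem 5.1.** *Let $N\ge3$, and let $\sigma$ be eventually periodic but not eventually a round robin. There are a finite game with $b=0$, a profile $x^0$, and constants $c,C,\eta_0>0$ such that*
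$$\mathrm{Gap}(\bar x^T)\ge c\,\eta^{5/2}\qquad\text{for all }\eta\in(0,\eta_0)\text{ and }T\ge C/\eta.$$
*Three of the agents have $2$, $2$ and $4$ actions. The others have one action each.*

In the game we construct, the strategies circle an equilibrium. Twice per revolution, an action that is inferior at the equilibrium becomes briefly attractive to one agent. Ordinarily, such excursions shrink the orbit until they stop.

Under an unbalanced order, however, a very shallow excursion occurs only at particular turns, and the two opponents observe it in unequal proportions. We choose the payoffs so that this unequal response enlarges the orbit. The excursions then never stop.

### 5.1 The Game

We first assume that $\sigma$ is periodic. Let $n_j(t)$ be the number of turns of agent $j$ before tick $t$. By Lemma 2.3, the order is unbalanced. So, after renaming the agents, the periodic sequence
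$$J_t=\frac{n_1(t)}{m_1}-\frac{n_2(t)}{m_2}$$
is not constant on the turns of agent 3. Call a turn of agent 3 *high* if it maximizes $J_t$ among these turns, and *low* otherwise. At a low turn, $J_t$ is below the maximum by at least $\gamma=1/(m_1m_2)$. Set
$$R=3P/\gamma,\qquad\varepsilon=\gamma/(4P).$$
Since $m_3\ge2$, we have $P\ge4$ and $R\ge12$.

Choose $v\in\mathbb C^3$ with
$$v_1=R-\mathrm i,\qquad v_2=1-v_1,\qquad v_3^2=-v_1^2-v_2^2.$$
Then $\operatorname{Re}v$ and $\operatorname{Im}v$ are orthogonal and have a common length $\Lambda\ge R$. The real skew-symmetric matrix
$$\Omega=\Lambda^{-2}\big(\operatorname{Re}v\,\operatorname{Im}v^\intercal-\operatorname{Im}v\,\operatorname{Re}v^\intercal\big)$$
satisfies $\Omega v=\mathrm iv$. Let $v^\perp$ be a unit vector in its kernel.

For a small constant $\lambda>0$, parametrize the mixed strategies by
$$x_l=(\tfrac12,\tfrac12)+\lambda\sqrt{m_l/2}\;u_l\,(1,-1)\qquad(l=1,2),$$
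$$x_3=(\tfrac12,\tfrac12,0,0)+\lambda\big(\sqrt{m_3/2}\;u_3\,(1,-1,0,0)+w_+d_++w_-d_-\big),$$
where $d_+=(-\frac12,-\frac12,1,0)$, $d_-=(-\frac12,-\frac12,0,1)$ and $w_\pm\ge0$. The payments are as follows.

* For distinct $l,l'\le3$, agent $l$ receives $\lambda^2\Omega_{ll'}u_lu_{l'}$ in its interaction with $l'$.
* In addition, each $l\in\{1,2\}$ pays agent 3 the amount $\lambda^2\big[(w_+-w_-)u_l-\frac12(w_++w_-)\big]$.

On a simplex, these coordinates and the constant $1$ are linear functions of the strategy. So this is a finite network zero-sum game with $b=0$. Let $x^*$ be the profile with $u=0$ and $w_\pm=0$. Then
$$\mathrm{Gap}(x)\ge\langle x^*-x,Ax\rangle=-\langle x,Ax^*\rangle=\lambda^2(w_++w_-).\tag{10}$$

Let $p=u_1+u_2$. Suppose that $w_-=0$ and $p\ge-\frac12$, and write $w=w_+$. As long as each of the three agents' first two probabilities stay positive, (TurnGD) keeps $w_-=0$ and reads
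$$\begin{aligned}\sigma_t=l\in\{1,2\}:\quad&u_l\leftarrow u_l+\tfrac\eta{m_l}\big((\Omega u)_l-w\big),\\ \sigma_t=3:\quad&u_3\leftarrow u_3+\tfrac\eta{m_3}(\Omega u)_3,\qquad w\leftarrow w'=\max\{0,\,w+\tfrac23\eta(p-1)\}.\end{aligned}\tag{11}$$
To verify the projection, note that $d_\pm\perp(1,-1,0,0)$, $\|d_+\|^2=\frac32$ and $\langle d_+,d_-\rangle=\frac12$. The optimality condition in direction $d_-$ is $\frac12(w-w')-\eta(p+1)\le0$, which holds for $p\ge-\frac12$.

The game is symmetric under $(u,w_+,w_-)\mapsto(-u,w_-,w_+)$. The recursion (11) does not involve $\lambda$, and we will show that $u$ and $w_\pm$ stay bounded uniformly in $\eta$. A small fixed $\lambda$ therefore keeps the first two probabilities positive.

### 5.2 Using a Rotating Basis

When $w_\pm=0$, a tick multiplies $u$ by $\hat L_t=I+\frac\eta{m_l}E_l\Omega$, where $l=\sigma_t$ and $E_l=0$ for $l>3$. The product over a period is $I+\eta\Omega+O(\eta^2)$. It fixes $v^\perp$ and has determinant $1$.

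The eigenvalues $0,\pm\mathrm i$ of $\Omega$ are simple. So the other two eigenvalues of the product are $e^{\pm\mathrm iP\omega}$, with real $\omega=\eta/P+O(\eta^2)$. For $e^{\mathrm iP\omega}$ there is an eigenvector $v^0=v+O(\eta)$ with $v_1^0+v_2^0=1$.

The vectors $v^{t+1}=e^{-\mathrm i\omega}\hat L_tv^t$ are $P$-periodic and satisfy
$$v^{t+1}-v^t=\mathrm i\eta\big(E_l/m_l-I/P\big)v+O(\eta^2).$$
Let $q_t=v_1^t+v_2^t$. Summing over at most one period and using $v_2=1-v_1$ gives
$$q_t=1+\mathrm i\eta\big(v_1J_t+n_2(t)/m_2-t/P\big)+O(\eta^2).$$
Since $\operatorname{Re}(\mathrm iv_1)=1$,
$$|q_t|=1+\eta J_t+O(\eta^2),\qquad\arg q_t=O(\eta).\tag{12}$$

Write $u^t=k_tv^\perp+\operatorname{Re}(z_tv^t)$ with $z_t=|z_t|e^{\mathrm i\varphi_t}$, and set $\kappa_t=k_t(v_1^\perp+v_2^\perp)$. Then $p^t=\kappa_t+\operatorname{Re}(z_tq_t)$. Let $\rho$ be the largest value of $|q_t|$ over the turns of agent 3, and define
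$$h_t=\rho|z_t|-1,\qquad\delta_t^\pm=h_t\pm\kappa_t.$$
The number $\delta^\pm$ measures how far the orbit reaches into the region where agent 3 increases $w_\pm$. Indeed,
$$p^t-1=\delta_t^+-|z_t|(\rho-|q_t|)-|z_t||q_t|\big(1-\cos(\varphi_t+\arg q_t)\big).\tag{13}$$

The maps $\hat L_t$ preserve $\kappa$ and $h$, and they advance $\varphi$ by $\omega$. At a turn of $l\in\{1,2\}$, the update (11) also subtracts $\eta w^t/m_l$ times the $l$th unit vector. That vector has $z$-coordinate $\bar v_l/\Lambda^2+O(\eta)$ and $\kappa$-coordinate $1-\operatorname{Re}v_l/\Lambda^2+O(\eta)$. In particular $v_1^\perp+v_2^\perp\ne0$, so bounds on $\kappa$ and $h$ bound $u$.

At such a turn, if $|z_t|\in[\frac12,2]$ and $w^t\le1$, we obtain
$$\begin{aligned}\kappa_{t+1}-\kappa_t&=-\frac{\eta w^t}{m_l}\Big(1-\frac{\operatorname{Re}v_l}{\Lambda^2}+O(\eta)\Big),\\ h_{t+1}-h_t&=-\frac{\eta w^t}{m_l}\Big(\frac{\operatorname{Re}v_l}{\Lambda^2}+O(|\varphi_t|+\eta)\Big),\\ \varphi_{t+1}-\varphi_t&=\omega+O(\eta w^t).\end{aligned}\tag{14}$$

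### 5.3 The Effect of One Excursion

A *positive pass* starts with $\varphi=-\pi/2+O(\eta)$, modulo $2\pi$, and ends when $\varphi$ first exceeds $\pi/2$. A *negative pass* is the next half revolution. By symmetry, it behaves in the same way with $+$ and $-$ exchanged.

Fix a sufficiently small constant $\delta_0>0$, and then take $\eta$ sufficiently small. The constants $c$ and $C$ in the next lemma do not depend on $\delta_0$.

**Lemma 5.2.** *Suppose a positive pass starts with $w_\pm=0$ and $0<\delta^\pm\le3\delta_0$. Let $\delta$ be the starting value of $\delta^+$. Let $W=\sum_tw^t$ over the pass, and let $\Delta h$ be the change in $h$ over the pass.*

1. *The pass lasts $O(1/\eta)$ ticks and ends with $w_\pm=0$. During it, $\delta^+$ is nonincreasing, $\delta^-$ is nondecreasing, and each changes by at most $\delta/8$.*
2. *If $\delta\ge\varepsilon\eta/2$, then $W\ge c\delta^{3/2}$.*
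3. *Always $\Delta h\le C\eta$. If $\delta\ge\delta_0$, then $\Delta h\le-c\delta_0^2$.*
4. *If $\delta\le2\varepsilon\eta$, then $\Delta h\ge c\eta W-C\eta^3$.*

*Proof.* **Part 1.** We show by induction on the tick that the claims about $\delta^\pm$ hold, that $w_-=0$, and that $\varphi$ advances by between $\omega/2$ and $2\omega$ per tick. While these statements hold, $|\kappa|,|h|\le4\delta_0$. Hence $p\ge-\frac12$ and (11) applies.

By (13), at turns of agent 3 we always have $p-1\le\delta$, and we have $p-1\le-\delta$ when $|\varphi|\ge C\sqrt{\delta+\eta}$. So $w$ can grow only in a window of $O(\sqrt{\delta+\eta}/\eta)$ ticks around $\varphi=0$, by at most $\eta\delta$ per tick. Afterwards it falls by at least $\frac23\eta\delta$ per period until it is zero. Thus, for a suitable $\alpha=C\sqrt{\delta+\eta}$,
$$w^t\le C\delta\alpha,\qquad w^t=0\ \text{ if }|\varphi_t|>\alpha,\qquad\eta\sum_tw^t\le C\delta\alpha^2.\tag{15}$$

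We have $|\operatorname{Re}v_l|/\Lambda^2\le1/12$ for $l=1,2$, and $\alpha$ is small. So (14) shows that each tick lowers $\delta^+$ and raises $\delta^-$, each by an amount in $[0,2\eta w^t]$. By (15), the total changes are at most $\delta/8$, and the increments of $\varphi$ stay in the required range. This closes the induction and proves Part 1.

Let $W_l=\frac1{m_l}\sum_{t:\,\sigma_t=l}w^t$. Summing (14) over the pass gives
$$\Delta h=-\frac\eta{\Lambda^2}\Big(W_2+R\,(W_1-W_2)+O(\alpha)W\Big),\qquad W_1-W_2=\sum_tw^t(J_{t+1}-J_t).\tag{16}$$

**Part 2.** Each period contains a turn of agent 3 with $|q_t|=\rho$. If $|\varphi_t|\le c\sqrt\delta$ at such a turn, then (13) gives
$$p^t-1\ge\tfrac78\delta-C(|\varphi_t|+\eta)^2\ge\delta/4.$$
Hence $w^{t+1}\ge\eta\delta/6$. There are at least $c\sqrt\delta/\eta$ such turns, so $W\ge c\delta^{3/2}$.

**Part 3.** The total variation of $w$ over the pass is $O(1)$. The sequences $J_t$ and $n_2(t)/m_2-t/P$ are bounded. Summation by parts therefore gives $W_1-W_2=O(1)$ and $W_2=W/P+O(1)$. By (16),
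$$\Delta h\le-c\eta W+C\eta.$$

If $\delta\ge\delta_0$, the term $\rho-|q_t|=O(\eta)$ in (13) is negligible. Then $p^t-1\ge\delta/4$ at every turn of agent 3 with $|\varphi_t|\le c\sqrt\delta$. So $w$ grows by at least $\eta\delta/6$ at each of $c\sqrt\delta/\eta$ successive turns. This gives $W\ge c\delta^2/\eta$ and proves Part 3.

**Part 4.** Now $\alpha=O(\sqrt\eta)$ and $P\delta\le\gamma\eta/2$. By (12) and (13),
$$p-1\le\delta\ \text{ at high turns},\qquad p-1\le\delta-\gamma\eta/2\le-(P-1)\delta\ \text{ at low turns}.$$
Every period contains a low turn, so by induction every low turn resets $w$ to $0$.

Divide the turns of agent 3 into maximal runs of high turns, separated by low turns. For each run, let $w_{\rm end}$ be the value of $w$ after its last turn. Let $W_{\rm end}$ be the sum of these values over the pass.

Between successive turns of agent 3, $w$ is constant, and it is zero unless the first of the two turns is high. From a high turn to the next turn, $J$ changes by $0$ if that turn is high, and drops by at least $\gamma$ if it is low. Hence
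$$W_1-W_2\le-\gamma W_{\rm end}.\tag{17}$$

Consider a run in which $w$ becomes positive, so that $p-1>0$ at one of its turns. The run spans at most $P$ ticks, during which $|\varphi|=O(\sqrt\eta)$. By (12)–(15), the values of $p-1$ at its turns differ by $O(\eta^{3/2})$. So $w$ can fall by only $O(\eta^{5/2})$ within the run, and $w^t\le w_{\rm end}+C\eta^{5/2}$ until the next reset. There are $O(\eta^{-1/2})$ such runs, so
$$W\le PW_{\rm end}+C\eta^2.\tag{18}$$

Finally, $W_2+O(\alpha)W\le2W$ and $R\gamma=3P$. By (16)–(18),
$$\Delta h\ge\frac\eta{\Lambda^2}(3PW_{\rm end}-2W)\ge\frac\eta{\Lambda^2}(W-C\eta^2).\qquad∎$$

### 5.4 The Excursions Never Stop

*Proof of Theorem 5.1.* Start from $w_\pm=0$ and $u^0=\operatorname{Re}(-\mathrm i(1+\delta_0)v)$. This profile does not depend on $\eta$, and it has $p=0$. If $\sigma$ has a nonperiodic initial segment, that segment leaves $w_\pm=0$ and moves $u$ by $O(\eta)$. In either case, the periodic part begins with $\varphi=-\pi/2+O(\eta)$ and $\delta^\pm=\delta_0+O(\eta)$.

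A *revolution* is a positive pass followed by a negative pass. We claim that every revolution starts with
$$w_\pm=0,\qquad\delta^\pm>0,\qquad\tfrac12\varepsilon\eta\le h\le\tfrac32\delta_0.\tag{19}$$
This holds for the first revolution. Suppose it holds for some revolution, and let $h$ denote the starting value.

Since $\delta^++\delta^-=2h$, Part 1 of Lemma 5.2 shows that the lemma applies to both passes. Both have parameter $\delta\le2h$, and at least one has $\delta\ge h$. Moreover, $\delta^\pm$ stay positive, and the final value $h'$ lies in $[h/2,3h/2]$. There are three cases.

* If $h\le\varepsilon\eta$, Parts 2 and 4 give $h'-h\ge c\eta^{5/2}-C\eta^3>0$.
* If $h\ge\delta_0$, Part 3 gives $h'-h\le-c\delta_0^2+C\eta<0$.
* Otherwise, the whole interval $[h/2,3h/2]$ lies in the range allowed by (19).

So (19) holds for the next revolution.

By Parts 1 and 2, every revolution lasts at most $C/\eta$ ticks and contributes at least $c\eta^{3/2}$ to $\sum_t(w_+^t+w_-^t)$. For $T\ge C/\eta$, the time-average of $w_++w_-$ is therefore at least $c\eta^{5/2}$. The theorem follows from (10). ∎

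Tuning a small learning rate to the time horizon does not restore the $O(1/T)$ rate.

**Corollary 5.3.** *In the game of Theorem 5.1, $\sup_{x^0}\mathrm{Gap}(\bar x^T)\ge cT^{-5/7}$ for every $T\ge1$ and every $\eta\in(0,\eta_0)$.*

*Proof.* Strategies move by $O(\eta)$ per tick. From a fixed profile with $w_+>0$, inequality (10) therefore gives a gap of at least $c\min\{1,1/(\eta T)\}$. This suffices when $T<C/\eta$. Otherwise, combine it with Theorem 5.1 and $\max\{\eta^{5/2},1/(\eta T)\}\ge T^{-5/7}$. ∎

*Proof of Theorem 1.1.* The stated orders are fast by Lemma 2.3, Corollary 3.3 and Theorem 4.1. Conversely, a fast order is eventually periodic by Proposition 3.4. For $N\ge3$, it is then eventually a round robin by Theorem 5.1. ∎

## 6 Conclusion

We have classified the turn orders that give gradient descent $O(1/T)$ time-average convergence in network zero-sum games. Periodicity supplies a conserved energy, which suffices without constraints. On polytopes, all opponents must also observe each of an agent's strategies in the same proportion. With three or more agents, only round robins do so.

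Three questions remain. Our counterexamples for aperiodic orders are unconstrained, and we do not know whether finite games alone exclude all such orders. The game in Theorem 5.1 has a segment of equilibria, and we have not shown that the failure occurs on an open set of games. Finally, the threshold $\eta_0$ in Theorem 4.1 depends on the geometry of the game, and we have not determined whether a bound on $\|A\|$ suffices for every balanced order.
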